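# The price of round-off: minimax error of measure-preserving variational flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A MixFlow built from an ergodic, measure-preserving map converges to its target, provided that the map is evaluated exactly. In this paper, we ask how much of this guarantee the best possible map retains when each evaluation may be wrong by $\delta$. In dimension $d$, the answer is an error of order $\delta^{1/(d+1)}$. For every measure-preserving map and every $\delta$, we prove that some admissible round-off leaves a long-run sampling bias of at least this order. A shift of quantiles by a fixed vector attains the rate for targets on a cube, and attains it up to a factor $\sqrt{\log(1/\delta)}$ for Gaussian-like targets. Shadowing does not help: a small infinite shadowing window forces a worst-case bias that no increase in precision removes. Finally, we show that the exponent's dependence on dimension comes from repeating a single map. Frozen random shifts achieve error $\sqrt\delta$, up to logarithms, in every dimension.

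## 1 Introduction

Mixed variational flows (MixFlows) approximate a target distribution $\pi$ by averaging the pushforwards of a reference distribution under the iterates of a map $F$ [2, 3]. When $F$ is ergodic and preserves $\pi$, the approximation becomes exact as the flow length grows. A computer, however, iterates only a nearby map $\hat F$.

Xu and Campbell [1] study this discrepancy in the model $\|\hat F-F\|\le\delta$. They bound the long-run sampling error by the shadowing window $\epsilon$, assuming that the law $\xi_0$ of the initial point of the shadowing orbit satisfies $\xi_0\ll\pi$. That assumption concerns the particular round-off errors, which the user does not control. The user does control the map. So which map gives the best guarantee from the tolerance $\delta$ alone, and how good is that guarantee?

In this work, we show that the minimax error is of order $\delta^{1/(d+1)}$. Thus a long MixFlow can guarantee only a fraction $1/(d+1)$ of its working digits. The main contribution is the lower bound (Theorem 4.1), which holds for all measure-preserving Borel maps with a constant independent of the map. It yields corresponding lower bounds for density evaluation and for estimation of the evidence lower bound (ELBO). We then give a map that attains the rate (Theorem 5.1). For $d\ge2$, we also give a flow with varying layers that improves on every repeated map (Theorem 5.2).

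**Related work.** The closest result is due to Galatolo and Sorrentino [4]. For circle rotations of Diophantine type $\gamma$, they prove that invariant measures are Hölder stable under uniform perturbations, with every exponent below $1/(\gamma+1)$. They also show that this is essentially optimal for those rotations. Our lower bound covers all measure-preserving maps, in all dimensions and at every perturbation size. The only earlier bound of this generality that we know is the trivial one of order $\delta$, obtained by rounding to a grid.

Xu, Chen and Campbell [2] give upper bounds for approximate MixFlows that grow linearly with flow length. Tupper [5] relates shadowing to approximation in distribution, and Chandramoorthy and Wang [6] give examples in which shadowing orbits have the wrong statistics. Ah-Weng and Coveney [7] study Wasserstein error floors in reduced-precision simulations. Our upper bound for a fixed shift adapts standard Diophantine arguments; see [4, 8, 9].

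The lower bound borrows four tools: Lax's approximation by permutations [10], isoperimetric growth of reachable sets [11], the subactions of ergodic optimization [12], and Grothendieck's dimension argument [13]. The connection time used in the proof is related to the chain recurrence and mixing times of [14].

## 2 Background: MixFlows and round-off

Throughout, $\mathcal X\subseteq\mathbb R^d$ is a connected Borel set, and $\pi$ is a probability distribution that charges every nonempty relatively open subset of $\mathcal X$. We assume that $\pi$ has a positive Lipschitz density on some closed cube in $\mathcal X$.

**MixFlows.** A *flow map* is any Borel map $F:\mathcal X\to\mathcal X$ that preserves $\pi$. We allow discontinuities because practical maps contain shifts modulo one and accept/reject steps [2, 3]. A *$\delta$-implementation* of $F$ is a Borel map $\hat F:\mathcal X\to\mathcal X$ with $\sup_x\|\hat F(x)-F(x)\|\le\delta$. Given a reference distribution $q_0$, the numerical MixFlow sample has law
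$$
\hat q_N=\frac1{N+1}\sum_{n=0}^N(\hat F^n)_\#\,q_0 .
$$

**Worst-case error.** Write $\mu(f)=\int f\,d\mu$. Call $f$ a *test function* if $|f|\le1$ and $\mathrm{Lip}(f)\le1$. Let $d_{\rm BL}(\mu,\nu)$ be the supremum of $|\mu(f)-\nu(f)|$ over test functions. We study
$$
R(F,\delta)=\sup_{\hat F}\ \limsup_{N\to\infty}\ d_{\rm BL}(\hat q_N,\pi),
$$
where the supremum is over $\delta$-implementations. All our bounds on $R$ hold for every $q_0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$ and may change from line to line. Proofs are in Appendix A.

## 3 Worst-case instability of continuous flows

A *$\delta$-chain* is a sequence in $\mathcal X$ with $\|F(z_k)-z_{k+1}\|\le\delta$ for each $k$. Because $F$ preserves $\pi$, no region can trap such chains, so round-off can steer all orbits onto a chain of its choice.

**Lemma 3.1.** *Let $F$ be a flow map and $\delta>0$.*

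*(a) A finite $\delta$-chain leads from any point to any other.*

*(b) Let $(z_k)_{k\ge0}$ be a $\delta$-chain in which $z_j=z_k$ implies $z_{j+1}=z_{k+1}$. Then there is a $\delta$-implementation each of whose orbits eventually follows a tail of $(z_k)$. For this implementation, $\hat q_N-\frac1{N+1}\sum_{k=0}^N\delta_{z_k}\to0$ in total variation.*

One might expect smooth maps to be the most robust. On $\mathbb R^d$, however, they all have the largest possible error.

**Proposition 3.2.** *Suppose $\mathcal X=\mathbb R^d$ and the flow map $F$ sends bounded sets to bounded sets. Then $R(F,\delta)=2$ for every $\delta>0$.*

This obstruction comes from escape to infinity. It does not apply on bounded domains, or to maps that fold the tails back into the bulk. The next section gives an obstruction that applies to every map.

## 4 A lower bound for every flow map

### 4.1 Error bounds

**Sampling.** The following is our main result.

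**Theorem 4.1.** *For every flow map $F$ and every $\delta\in(0,1]$, there is a $\delta$-implementation all of whose orbits eventually enter one periodic orbit. The uniform distribution $\nu$ on that orbit satisfies*
$$
\lim_{N\to\infty}d_{\rm BL}(\hat q_N,\pi)=d_{\rm BL}(\nu,\pi)\ \ge\ c\,\delta^{1/(d+1)} .
$$

Since $c$ does not depend on $F$, the map may even be designed with knowledge of $\delta$.

The exponent balances two effects. Suppose round-off needs $D$ steps to connect any two states. Then it can close a cycle of about $D$ points, which has error at least of order $D^{-1/d}$. On the other hand, if $D$ is large then the dynamics has a slow mode, and round-off can push on that mode to create an error of order $\delta D$. The larger of these two errors is always at least of order $\delta^{1/(d+1)}$.

The difficult part is to prove the second effect for a map with no structure (Proposition A.1). For a translation of the torus, the theorem reduces to Dirichlet's approximation theorem.

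**Density evaluation and ELBO estimation.** Let $F$ be bijective and ergodic, let $p=Z\pi$ be the unnormalized target density, and let $w=q_0/\pi$. Write $\hat x_n$, $n\in\mathbb Z$, for the numerical forward and backward orbit of $x$. Using the density formula of [3] and the cached orbits of [1, 2], the numerical density and ELBO estimate are
$$
\hat d_N(x)=\frac{\pi(x)}{N+1}\sum_{j=0}^Nw(\hat x_{-j}),\qquad
\hat E_N(x)=\log Z-\frac1{N+1}\sum_{n=0}^N\log\Big(\frac1{N+1}\sum_{j=0}^Nw(\hat x_{n-j})\Big).
$$

**Corollary 4.2.** *Let $\delta\in(0,1]$. Each statement below holds for some $\delta$-implementations of $F$ and $F^{-1}$, and some $q_0$ for which $w$ is $1$-Lipschitz with values in $[1/2,3/2]$.*

*(a) For all $x$, $\ \lim_N\hat d_N(x)\le(1-c\,\delta^{1/(d+1)})\,\pi(x)$.*

*(b) For $X\sim q_0$, $\ \lim_N\mathbb E\,\hat E_N(X)\ge\log Z+c\,\delta^{1/(d+1)}$.*

In particular, the numerical ELBO need not be a lower bound on $\log Z$.

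### 4.2 The role of shadowing

Under the infinite $(\epsilon,\delta)$-shadowing property of [1], every orbit of every $\delta$-implementation stays within $\epsilon$ of an exact orbit.

**Corollary 4.3.** *Suppose $F$ has the infinite $(\epsilon,\delta)$-shadowing property for some $\delta\le1$. Then*
$$
R(F,\delta')\ge c\,\delta^{1/(d+1)}-\epsilon\qquad\text{for every }\delta'>0 .
$$

Shadowing turns the biased cycle of Theorem 4.1 into a biased exact orbit, which arbitrarily small round-off can reach. So a window $\epsilon<c\,\delta^{1/(d+1)}$ at a single precision rules out $R(F,\delta')\to0$.

This does not contradict [1]. It shows that the assumption $\xi_0\ll\pi$ made there cannot be deduced from the tolerance and a small window.

## 5 Construction of robust flows

We consider two classes of targets. Each is the pushforward of the uniform distribution on $(0,1)^d$ under a bijection $\Psi:(0,1)^d\to\mathcal X$.

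- **Cube type:** $\Psi$ is bi-Lipschitz. By the Knothe–Rosenblatt construction, this includes densities on an open cube that are Lipschitz and bounded away from zero. Set $\omega(r)=r$.
- **Gaussian type:** $\Psi=H\circ(\Phi^{-1},\dots,\Phi^{-1})$, where $\Phi$ is the standard normal distribution function and $H$ is bi-Lipschitz. By Caffarelli's contraction theorem [15], this includes targets with $aI\preceq-\nabla^2\log\pi\preceq bI$ and $a>0$. Set $\omega(r)=r\sqrt{\log(2/r)}$.

In both cases $\Psi^{-1}$ is Lipschitz, and constants may now depend on $\Psi$. We regard $(0,1)^d$ as a subset of the torus $\mathbb T^d$ and shift quantiles, as in [2, 16].

**A fixed shift.** Let $\alpha_i=2^{i/(d+1)}$ for $i=1,\dots,d$. Let $\varphi$ be the first-return map to $(0,1)^d$ of the translation $u\mapsto u+\alpha$ of $\mathbb T^d$. Then $F^\star=\Psi\circ\varphi\circ\Psi^{-1}$ is an ergodic, bijective flow map that does not depend on $\delta$.

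**Theorem 5.1.** *For all $\delta\in(0,1]$, $R(F^\star,\delta)\le C\,\omega(\delta^{1/(d+1)})$. In particular, for targets of cube type,*
$$
c\,\delta^{1/(d+1)}\ \le\ \inf_F R(F,\delta)\ \le\ C\,\delta^{1/(d+1)} .
$$

**Frozen random shifts.** Xu and Campbell [3] introduce MixFlows whose layers are drawn at random and then frozen, in order to weaken ergodicity assumptions. The same device also protects against round-off.

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\mathbb T^d$, and set
$$
F_n(x)=\Psi\big(\Psi^{-1}(x)+\zeta_n \bmod 1\big).
$$
So that $F_n$ is defined everywhere, any coordinate that lands exactly on zero is replaced by $2^{-n}$. Define $\hat q_N$ and $R$ as before, with $\hat F_n\circ\dots\circ\hat F_1$ in place of $\hat F^n$. The implementations may depend on the entire sequence $(\zeta_n)$.

**Theorem 5.2.** *For targets of either type, almost surely, for all $\delta\in(0,1/2]$,*
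$$
R\big((F_n)_{n\ge1},\delta\big)\le C\sqrt\delta\,\log^2(1/\delta).
$$

For $d\ge2$ and small $\delta$, this error is below that of every flow that repeats a single map.

## 6 Conclusion

This work determines the best exponent in a long-run guarantee for a MixFlow whose map is known only to within a tolerance. The exponent is $1/(d+1)$, and a non-chaotic map attains it.

The analysis is worst-case. The harmful implementation is constructed from $F$, and we do not claim that ordinary floating-point rounding behaves this way. The constant in the lower bound is not explicit and may depend on dimension. Two questions remain open: whether the factor $\sqrt{\log(1/\delta)}$ is needed for targets of Gaussian type, and what the optimal rate is when layers may vary.

## A Proofs

### A.1 Steering

**Proof of Lemma 3.1.** (a) Fix $z$, and let $S\ni z$ be the set of points from which a finite chain leads to $z$. Let $\bar S$ be its closure in $\mathcal X$, and let $O=\{y\in\mathcal X:\mathrm{dist}(y,S)<\delta\}$. Then
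$$
F^{-1}O\subseteq S\subseteq\bar S\subseteq O.
$$
Since $F$ preserves $\pi$, the relatively open set $O\setminus\bar S$ is null, hence empty. Thus $O$ is both open and closed in $\mathcal X$. So $O=\mathcal X$ and $S\supseteq F^{-1}O=\mathcal X$.

(b) Join each point of a countable dense set to $z_0$ by a finite chain. Let $\mathcal Z$ be the countable set formed by these chains and the $z_k$, and enumerate it. Define $\hat F$ as follows.

- Set $\hat F(z_k)=z_{k+1}$.
- Send any other $y\in\mathcal Z$ to the next point of a shortest chain in $\mathcal Z$ from $y$ to $\{z_k:k\ge0\}$.
- Send $y\notin\mathcal Z$ to the first point of $\mathcal Z$ within $\delta$ of $F(y)$.

This is a $\delta$-implementation, and each of its orbits eventually follows a tail of $(z_k)$. The last claim follows by dominated convergence. ∎

**Proof of Proposition 3.2.** Partition $\mathbb R^d$ into cubes of diameter $\delta/2$. Draw an arrow $A\to B$ if some $z\in A$ has $\mathrm{dist}(F(z),B)\le\delta/2$. Each cube has finitely many outgoing arrows. By Lemma 3.1(a) at tolerance $\delta/2$, every cube can be reached from any other.

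König's lemma therefore gives an infinite path without repetition. The points $z$ that witness its arrows form a $\delta$-chain of distinct points tending to infinity. By Lemma 3.1(b), some implementation has $\hat q_N(B)\to0$ for every bounded $B$. Hence $d_{\rm BL}(\hat q_N,\pi)\to2$. ∎

### A.2 Permutations of a grid

Let $h\le1/2$ be a power of two. Let $G$ be the set of centres of the cells of side $h$ in $[0,1]^d$, and let $m$ be the uniform distribution on $G$. Norms and inner products of functions on $G$ are taken with respect to $m$. Let $\mathcal F$ be the space of functions on $G$ that have mean zero and vanish at all cells touching the boundary.

Fix a permutation $\sigma$ of $G$. A *walk* is a sequence in $G$ with $\|x_{j+1}-\sigma x_j\|\le h$. The *connection time* $D$ is the least number such that any point can be reached from any other in at most $D$ steps. Constants in this subsection depend only on $d$ and the number $K$ below.

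**Proposition A.1.** *Let $K\ge1$ and $\eta\ge h$. Suppose that the empirical distribution $\mu$ of every closed walk satisfies*
$$
|\mu(f)|\le\eta\,\mathrm{Lip}(f)\quad\text{for all }f\in\mathcal F,\tag{1}
$$
$$
\mu(g)\le K\,m(g)+\eta\,\mathrm{Lip}(g)\quad\text{for all }g\ge0.\tag{2}
$$
*Then $\eta\ge c\,hD$ and $\eta\ge c\,D^{-1/d}$. Consequently $\eta\ge c\,h^{1/(d+1)}$.*

For a function $u$ on $G$, write
$$
Uu=u\circ\sigma,\qquad \ell(u)=\|Uu-u\|_1,\qquad P(u)=h^d\sum_{\|x-y\|=h}|u(x)-u(y)|.
$$
For a set, $\ell$ and $P$ are applied to its indicator. For dyadic $s\in[h,1]$, let $\Pi_s$ average over the dyadic cubes of side $s$. We use the standard discrete Poincaré inequality
$$
\|u-\Pi_su\|_1\le C\,(s/h)\,P(u).\tag{3}
$$

**Lemma A.2.** *There is $\rho_0>0$ with the following property. If $m(u)=0$ and $h\le\rho\le\rho_0$, then some $\tilde u\in\mathcal F$ satisfies*
$$
\|\tilde u\|_\infty\le2\|u\|_\infty,\qquad \mathrm{Lip}(\tilde u)\le C\|u\|_\infty/\rho,\qquad
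\|\tilde u-u\|_1\le C\rho\,\big(\|u\|_\infty+P(u)/h\big).
$$

**Proof.** Let $I$ be the set of grid points at distance more than $3\rho$ from the boundary, and let $a$ be the average of $u$ over $I$. Since $m(u)=0$, we have $|a|\le\min(1,C\rho)\|u\|_\infty$. The function $u'=(u-a)1_I$ has mean zero, and
$$
\|u'-u\|_1\le C\rho\|u\|_\infty,\qquad P(u')\le P(u)+Ch\|u\|_\infty.
$$
Let $\tilde u$ be the average of the translates of $u'$ by grid vectors of supremum norm at most $\rho$. Each translate lies in $\mathcal F$ and is within $C(\rho/h)P(u')$ of $u'$ in $L^1$. The values of $\tilde u$ at adjacent points differ by at most $C(h/\rho)\|u\|_\infty$. ∎

**Proof of Proposition A.1.** The main task is to rule out $\eta\ll hD$. In that regime, we show that every function that varies slowly along orbits can be replaced by a much smoother one that is almost as slow. The smoothest slow functions are then approximate eigenfunctions, and there are too many of them.

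*Step 1: a nearly invariant set.* Fix $x\in G$, and let $E_j$ be the set reachable from $x$ in at most $j$ steps. Write $v_j=m(E_j)$ and $\Delta_j=v_{j+1}-v_j$. If $E^+$ denotes $E$ together with its grid neighbours, then $E_{j+1}=E_j\cup(\sigma E_j)^+$. Hence
$$
m(E_j\setminus\sigma E_j)=m(\sigma E_j\setminus E_j)\le\Delta_j,\qquad
E_j^+\setminus E_j\subseteq(E_{j+1}\setminus E_j)\cup(E_j\setminus\sigma E_j)^+ .
$$
It follows that $P(E_j)+\ell(E_j)\le C\Delta_j$. In particular $E_j$ grows until it equals $G$, so $D$ is finite.

Choose $x$ with $E_{D-1}\ne G$, and put $\kappa=1/(2d+2)$. Since $v_{j+1}\le(2d+2)v_j$,
$$
\sum_{j<D}\Delta_j\min(v_j,1-v_j)^{\kappa-1}\le C\int_0^1\big(t^{\kappa-1}+(1-t)^{\kappa-1}\big)\,dt\le C .
$$
Some term is at most $C/D$. Taking the corresponding $E_j$ or its complement, we obtain a set $E$ with
$$
0<v:=m(E)\le\tfrac12,\qquad P(E)+\ell(E)\le C\,v^{1-\kappa}/D.\tag{4}
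$$

*Step 2: closing walks.* A walk with $L$ steps extends to a closed walk with at most $L+D$ steps. So (2) gives, for every walk and every $g\ge0$,
$$
\sum_{j<L}g(x_j)\le(L+D)\big(K\,m(g)+\eta\,\mathrm{Lip}(g)\big).\tag{5}
$$
There is a closed walk with at most $D+1$ steps. Let $Y$ be its set of points, and apply (2) to $g=(1-\mathrm{dist}(\cdot,Y)/(2\eta))_+$. Since $\eta\ge h$, this gives $1\le C(D+1)\eta^d+1/2$. Hence $\eta\ge cD^{-1/d}$.

It remains to bound $\theta=\eta/(hD)$ from below. Suppose instead that there is a sequence of examples, with $d$ and $K$ fixed, along which $\theta\to0$. We work far enough along this sequence, and $o(1)$ refers to it. Note that $D\ge1/\theta\to\infty$.

*Step 3: the set is not small.* By (3) with $s=1$ and (4), we have $hDv^\kappa\le C$. Fix a small constant $c_1\le1$, and let $s_0=c_1hDv^\kappa\le1$. Let $s$ be the largest power of two not exceeding $\max(s_0,h)$. Then
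$$
\|1_E-\Pi_s1_E\|_1\le v/8.
$$
Indeed, the left side vanishes if $s=h$, and otherwise the bound follows from (3) and (4).

Let $E'$ be the union of the dyadic cubes of side $s$ in which $E$ has density at least $1/2$. Then $m(E')\le2v$ and $m(E\setminus E')\le v/4$.

Let $L=\lceil c_1Dv^\kappa\rceil\le D$. For $j<L$ and small $c_1$, (4) gives $m(E\setminus\sigma^{-j}E)\le j\,\ell(E)\le v/4$. Therefore $m(E\cap\sigma^{-j}E')\ge v/2$. Averaging over $E$, we find a point whose $\sigma$-orbit lies in $E'$ for at least $L/2$ of the times $j<L$.

Apply (5) to this orbit, with $g=(1-\mathrm{dist}(\cdot,E')/r)_+$ and $r=sv^{-2\kappa}$. The set $E'$ consists of at most $2v/s^d$ cubes, and $s\ge s_0/2$. Thus
$$
m(g)\le Cv^{1-2d\kappa}=Cv^{2\kappa},\qquad \eta\,\mathrm{Lip}(g)\le\eta/r\le C\theta v^\kappa .
$$
So $c_1Dv^\kappa/2\le CD(v^{2\kappa}+\theta v^\kappa)$, that is, $v^\kappa+\theta\ge c$. Since $\theta\to0$, we conclude that
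$$
v\ge c,\qquad hD\le C,\qquad P(E)+\ell(E)\le C/D.\tag{6}
$$

*Step 4: the smoothest slow functions.* By (6), we can fix a constant $c_2\le1$ such that $T=c_2D$ satisfies $T\ell(E)\le v/8$. Put $\gamma=1-1/T$, which tends to $1$, and define
$$
M=(1-\gamma)\sum_{j\ge0}\gamma^jU^j,\qquad W=T(I-U)M=I-UM .
$$
These operators and their adjoints commute, because $U$ is unitary. The identity $(I-\gamma U)^*(I-\gamma U)=(1-\gamma)^2I+\gamma(I-U)^*(I-U)$ gives
$$
M^*M+\gamma W^*W=I.\tag{7}
$$
Split the series for $M$ into blocks of length $D$, apply (5) to $|f|$ on each block, and use $\gamma^D\le e^{-1}$. This gives a constant $C_0$ such that
$$
\|Mf\|_\infty\le C_0\big(\|f\|_1+\eta\,\mathrm{Lip}(f)\big)\qquad\text{for all }f.\tag{8}
$$

Let $u_0=1_E-v$. Then $\|u_0\|_2^2\ge v/2$, and
$$
\|Mu_0-u_0\|_2^2\le\|Mu_0-u_0\|_1\le T\ell(E)\le v/8.
$$
So $\|Mu_0\|_2^2\ge\|u_0\|_2^2/4$. Apply Lemma A.2 to $u_0$ with $\rho=\sqrt\theta\,hD=\eta/\sqrt\theta$, which lies in $[h,C\sqrt\theta]$. By (6), the resulting $\tilde u_0$ satisfies $\|\tilde u_0-u_0\|_2=o(1)$ and $\eta\,\mathrm{Lip}(\tilde u_0)=o(1)$.

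Consequently, for each $t\in[1/10,1/5]$, the compact set
$$
\{e\in\mathcal F:\ \|e\|_2=1,\ \|Me\|_2^2\ge t\}
$$
is nonempty. Let $e_t$ be an element with the least Lipschitz constant. Comparison with $\tilde u_0/\|\tilde u_0\|_2$ gives $\eta\,\mathrm{Lip}(e_t)=o(1)$.

*Step 5: they are approximate eigenfunctions.* We claim that, for each fixed $t$,
$$
\|M^*Me_t-te_t\|_2=o(1).\tag{9}
$$
Write $e=e_t$, $\lambda=\mathrm{Lip}(e)>0$ and $\beta=\eta\lambda=o(1)$. Define
$$
V(x)=\sup\Big\{\sum_{j<L}\big(e(x_j)-\beta\big):\ L\ge0,\ (x_0,\dots,x_L)\text{ is a walk from }x\Big\}.
$$
By (1), closed walks contribute nonpositive sums, so $V$ is finite. For each step $x\to y$ of a walk,
$$
V(x)\ge e(x)-\beta+V(y).\tag{10}
$$
This inequality has three consequences.

- Let $V^+(x)$ be the maximum of $V$ over $x$ and its neighbours. Choosing the best $y$ in (10) and averaging over $x$ gives $m(V^+-V)\le\beta$. Hence $P(V)\le C\beta$.
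- The function $b=V-UV-e$ has mean zero and satisfies $b\ge-\beta$. Hence $\|b\|_1\le2\beta$.
- Summing (10) along a walk of at most $D$ steps and applying (5) to $|e|$ gives $\max V-\min V\le CD$.

Set $u=(V-m(V))/T$. Then
$$
\|u\|_\infty\le C,\qquad P(u)/h\le C\theta\lambda,\qquad Wu=Me+Mb .
$$
Both $Wu$ and $Me$ are uniformly bounded, the latter by (8). Since $\|Mb\|_1\le2\beta$, we obtain
$$
\|Wu-Me\|_2=o(1).\tag{11}
$$
In particular $\|u\|_2\ge\|Wu\|_2/2\ge c$. As $u$ is bounded, also $\|u\|_1\ge c$, and (3) with $s=1$ gives $\theta\lambda\ge c$.

Apply Lemma A.2 to $u$ with $\rho=1/(\sqrt\theta\,\lambda)$. This is allowed because $\rho\le C\sqrt\theta$ and $h\lambda\le\beta=o(1)$. We obtain $\tilde u\in\mathcal F$ with
$$
\|\tilde u-u\|_2=o(1),\qquad \mathrm{Lip}(\tilde u)\le C\sqrt\theta\,\lambda.
$$
Thus $\tilde u/\|\tilde u\|_2$ has Lipschitz constant less than $\lambda$. The minimality of $\lambda$ forces $\|M\tilde u\|_2^2<t\|\tilde u\|_2^2$, and so
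$$
\|Mu\|_2^2\le t\|u\|_2^2+o(1).
$$

Put $\tau=t/(1-t)$ and $a=\|Me\|_2^2$. Combining the last inequality with (7) and (11), and combining $a\ge t$ with (7), we get
$$
\|M^*u\|_2^2=\|Mu\|_2^2\le\tau a+o(1),\qquad
\tau\|W^*e\|_2^2=\tau\|We\|_2^2\le a+o(1).
$$
On the other hand, (11) gives $\langle M^*u,W^*e\rangle=\langle Wu,Me\rangle=a+o(1)$. Therefore
$$
\|M^*u-\tau W^*e\|_2^2\le\tau a-2\tau a+\tau a+o(1)=o(1).
$$
Applying $W$, and using (11) and (7), yields $M^*Me=\tau(I-M^*M)e+o(1)$ in $L^2$. Since $\tau/(1+\tau)=t$, this proves (9).

*Step 6: contradiction.* Fix an integer $k>40C_0^2$ and distinct numbers $t_1,\dots,t_k\in[1/10,1/5]$. Since $M^*M$ is self-adjoint, (9) gives $\langle e_{t_i},e_{t_j}\rangle=o(1)$ for $i\ne j$. Uniformly over unit vectors $y\in\mathbb R^k$, the function $f=\sum_iy_ie_{t_i}$ therefore satisfies $\|f\|_1+\eta\,\mathrm{Lip}(f)\le1+o(1)$.

By (8), $|\sum_iy_iMe_{t_i}(x)|\le2C_0$ for all $x\in G$ and all unit $y$. Hence $\sum_i\big(Me_{t_i}(x)\big)^2\le4C_0^2$ for all $x$. Averaging over $x$ gives $k/10\le4C_0^2$, a contradiction.

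Thus $\eta\ge c\,hD$. Multiplying by the bound $\eta^d\ge c/D$ from Step 2 gives $\eta^{d+1}\ge c\,h$. ∎

### A.3 Lower bounds for MixFlows

**Proof of Theorem 4.1.** It suffices to treat small $\delta$.

*Reduction to a permutation.* Choose a closed cube $Q$ such that $\pi$ has a positive Lipschitz density on its concentric triple $3Q\subseteq\mathcal X$. The Knothe–Rosenblatt map $\psi:[0,1]^d\to Q$ pushes the uniform distribution to $\pi(\cdot\mid Q)$. It is bi-Lipschitz, because its inverse is triangular and Lipschitz with diagonal derivatives bounded below.

Partition $Q$ into the images $Q_x$, $x\in G$, of the grid cells. Take $h$ to be a power of two with $h\ge c\delta$, small enough that any two adjacent cells $Q_x$ have a union of diameter at most $\delta$.

The first-return map $F_Q$ of $F$ to $Q$ is defined almost everywhere and preserves $\pi(\cdot\mid Q)$. So the matrix with entries $h^{-d}\pi(Q_x\cap F_Q^{-1}Q_y\mid Q)$ is doubly stochastic. By the Birkhoff–von Neumann theorem, its positive entries support a permutation $\sigma$. Choose points $z_x\in Q_x$ with $F_Q(z_x)\in Q_{\sigma x}$.

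Each simple closed walk now defines a periodic $\delta$-chain. For a step $x\to y$, follow the exact orbit of $z_x$ until just before it returns to $Q$, and then move to $z_y$. The points in one period are distinct. Indeed, a point outside $Q$ determines its next entry into $Q$ and the time until that entry, hence both $x$ and its position in the excursion.

Let $\nu$ be the uniform distribution on these points, and let $\mu$ be the empirical distribution of the walk. Then
$$
\nu|_Q=\nu(Q)\sum_x\mu(x)\,\delta_{z_x}.
$$
Let $\varrho$ be the maximum of $d_{\rm BL}(\nu,\pi)$ over the finitely many simple closed walks. By Lemma 3.1(b), it suffices to show that $\varrho\ge c\,\delta^{1/(d+1)}$. Testing against $\min(1,\mathrm{dist}(\cdot,Q^c))$ gives $\nu(Q)\ge c-\varrho$. So either $\varrho\ge c$ and we are done, or $\nu(Q)\ge c$ for every such walk. Assume the latter.

*Verification of (1) and (2).* Let $f$ be a function on $G$ with Lipschitz constant $\lambda$. Interpolate it multilinearly, extend it to $[0,1]^d$ by nearest-point projection, and compose with $\psi^{-1}$. The resulting function on $Q$ is $C\lambda$-Lipschitz and is within $Ch\lambda$ of $f(x)$ on $Q_x$.

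If $f\in\mathcal F$, this function vanishes on $\partial Q$. Its extension $\bar f$ by zero has supremum norm and Lipschitz constant at most $C\lambda$. Moreover,
$$
|\pi(\bar f)|\le Ch\lambda,\qquad|\nu(\bar f)-\nu(Q)\mu(f)|\le Ch\lambda.
$$
Hence $|\mu(f)|\le C(\varrho+h)\lambda$.

If $f\ge0$, extend the function to $3Q$ by reflection, and multiply by a fixed Lipschitz cutoff that equals one on $Q$ and zero outside $3Q$. The result $\bar f\ge0$ has supremum norm and Lipschitz constant at most $C(m(f)+\lambda)$. Moreover,
$$
\pi(\bar f)\le C\big(m(f)+h\lambda\big),\qquad \nu(\bar f)\ge\nu(Q)\mu(f)-Ch\lambda.
$$
Since $\varrho\le2$, we obtain $\mu(f)\le C\,m(f)+C(\varrho+h)\lambda$.

The empirical distribution of any closed walk is a convex combination of those of simple closed walks. So (1) and (2) hold with $K=C$ and $\eta=C(\varrho+h)$. Proposition A.1 gives $\varrho+h\ge c\,h^{1/(d+1)}$. For small $\delta$, this implies $\varrho\ge c\,\delta^{1/(d+1)}$. ∎

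**Proof of Corollary 4.2.** Apply Theorem 4.1 to $F^{-1}$ for (a), and to $F$ for (b). In each case, implement the other direction exactly. Choose a test function $f$ with $b=\nu(f)-\pi(f)\ge c\,\delta^{1/(d+1)}$, and set $w=1-(f-\pi(f))/4$. Then $\pi(w)=1$ and $\nu(w)=1-b/4$, which proves (a).

For (b), the forward averages of $w$ tend to $1-b/4$. By the ergodic theorem, the backward averages tend to $1$ almost surely. So the argument of the $n$th logarithm in $\hat E_N$ is $1-nb/(4(N+1))+o(1)$, uniformly in $n\le N$. By bounded convergence,
$$
\mathbb E\,\hat E_N(X)\to\log Z-\int_0^1\log(1-tb/4)\,dt\ \ge\ \log Z+b/8 .\qquad∎
$$

**Proof of Corollary 4.3.** Let $(s_k)$ be an exact orbit that stays within $\epsilon$ of the periodic orbit of Theorem 4.1. Its empirical distributions are within $\epsilon+o(1)$ of $\nu$ in $d_{\rm BL}$. Apply Lemma 3.1(b) to $(s_k)$ with tolerance $\delta'$. ∎

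### A.4 Upper bounds

For a test function $f$, let $g=(f-\pi(f))\circ\Psi$, extended by zero to $\mathbb T^d$. Then $|g|\le2$ and $\int g=0$. Let $o_r(u)$ be the oscillation of $g$ on the open ball of radius $r$ about $u$. For each fixed $A\ge1$,
$$
\int o_{Ar}\le C_A\,\omega(r),\qquad 0<r\le1.\tag{12}
$$
It suffices to check this for $A=1$ and small $r$. Points within $2r$ of the boundary of the cube contribute at most $Cr$. At all other points, $o_r\le Cr$ for cube type. For Gaussian type,
$$
o_r(u)\le C\sum_i\big[\Phi^{-1}(u_i+r)-\Phi^{-1}(u_i-r)\big].
$$
Each summand has integral over $[2r,1-2r]$ at most $4r\,\Phi^{-1}(1-r)\le C\omega(r)$, which proves (12).

**Proof of Theorem 5.1.** Let $k\in\mathbb Z^d$ be nonzero, and let $k_0$ be the integer nearest to $k\cdot\alpha$. Then $k\cdot\alpha-k_0$ is a nonzero algebraic integer in $\mathbb Q(2^{1/(d+1)})$. Its images under the other $d$ embeddings have modulus at most $C\|k\|$. Its norm is a nonzero integer, so
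$$
\mathrm{dist}(k\cdot\alpha,\mathbb Z)\ge c\|k\|^{-d}.\tag{13}
$$

Let $r=\delta^{1/(d+1)}$. Dirichlet's theorem gives an integer $1\le L\le(2/r)^d$ and a vector $a\in\mathbb Z^d$ with $\|L\alpha-a\|_\infty\le r$. Consider the lattice $\Gamma=\mathbb Z^d+\mathbb Z\,a/L$. Its dual is $\Gamma^*=\{k\in\mathbb Z^d:k\cdot a\in L\mathbb Z\}$.

By (13), every nonzero $k\in\Gamma^*$ satisfies $c\|k\|^{-d}\le C\|k\|r/L$, that is, $\|k\|^{d+1}\ge cL/r$. Minkowski's theorem provides such a $k$ with $\|k\|\le CL^{1/d}$, so $L\ge cr^{-d}$. Therefore every nonzero $k\in\Gamma^*$ has $\|k\|\ge c/r$.

The transference theorem [17] states that the covering radius of a lattice, times the length of the shortest nonzero dual vector, is bounded in terms of $d$. So $\Gamma$ has covering radius at most $Cr$.

Now let $u_0,\dots,u_{L-1}$ be a $C\delta$-chain of the translation by $\alpha$. Each $u_j$ is within $CL\delta+Cr\le Cr$ of $u_0+ja/L$. The latter points visit every element of $(u_0+\Gamma)/\mathbb Z^d$ equally often. Comparing $g(u_j)$ with the average of $g$ over the corresponding Voronoi cell, and using (12), we get
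$$
\Big|\frac1L\sum_{j<L}g(u_j)\Big|\le\int o_{Cr}\le C\omega(r).
$$

Finally, take any numerical orbit $\hat x_0,\dots,\hat x_N$ of $F^\star$. Apply $\Psi^{-1}$ and reinsert the points skipped by the first-return map. At most $d$ points are skipped per step, since each coordinate vanishes at most once along an exact orbit. The function $g$ is zero at these points. The result is a $C\delta$-chain of the translation with at most $(d+1)(N+1)$ points. Cutting it into blocks of length $L$ gives
$$
\Big|\frac1{N+1}\sum_{n=0}^Nf(\hat x_n)-\pi(f)\Big|\le C\omega(r)+\frac{2L}{N+1},
$$
uniformly in $f$ and $\hat x_0$. Integrate over $q_0$ and let $N\to\infty$. ∎

**Proof of Theorem 5.2.** It suffices to treat $\delta=4^{-J}$ for each integer $J\ge1$.

It also suffices to treat one test function at a time. Given $\varepsilon>0$, choose a compactly supported test function $\chi$ on $\mathbb R^d$ with $0\le\chi\le1$ and $\pi(\chi)\ge1-\varepsilon$. Choose a finite $\varepsilon$-net $\mathcal N$ of the test functions in the uniform norm on the support of $\chi$. Then, for every distribution $\mu$,
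$$
d_{\rm BL}(\mu,\pi)\le3\max_{f\in\mathcal N\cup\{\chi\}}|\mu(f)-\pi(f)|+6\varepsilon .
$$
So only countably many test functions are needed.

The partial sums $s_n=\zeta_1+\dots+\zeta_n$, $n\ge1$, are independent and uniform on $\mathbb T^d$. For a numerical orbit, write $\Psi^{-1}(\hat x_n)=s_n+y_n$. Then $\mathrm{dist}(y_{n+1},y_n)\le C\delta$ for $n\ge2J$. We discard the earlier times.

For $0\le j\le J$, divide time into nested blocks of length $L_j=4^J2^{-j}$. Let $y_n^j$ be the point of the $2^{-j}$-grid on $\mathbb T^d$ nearest to the value of $y$ at the start of the level-$j$ block containing $n$. Then $y_n^0=0$ and $\mathrm{dist}(y_n^j,y_n)\le C2^{-j}$. Hence
$$
g(s_n+y_n)\le g(s_n)+\sum_{j=1}^J\big[g(s_n+y_n^j)-g(s_n+y_n^{j-1})\big]+o_{C2^{-J}}(s_n+y_n^J).
$$

On a level-$j$ block, the $j$th bracket is one of at most $4^{dj}$ fixed functions of $s_n$. Each has mean zero and is bounded by $4$. By (12), each has variance at most $CJ2^{-j}$. Bernstein's inequality and a union bound show that the largest of their block averages has expectation at most
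$$
C\Big(\sqrt{J^22^{-j}/L_j}+J/L_j\Big)\le CJ2^{-J}.
$$
The same bound applies to the last term on level-$J$ blocks, since its mean is at most $CJ2^{-J}$ by (12).

At each level, these maxima are independent and identically distributed across blocks. They depend on neither the implementation nor the initial point. Apply the strong law of large numbers at each level and to $g(s_n)$, and repeat the argument for $-g$. Almost surely,
$$
\limsup_{N\to\infty}\ \sup_{(\hat x_n)}\Big|\frac1{N+1}\sum_{n=0}^Nf(\hat x_n)-\pi(f)\Big|\le CJ^22^{-J},
$$
where the supremum is over all numerical orbits. Since $2^{-J}=\sqrt\delta$, integrating over $q_0$ completes the proof. ∎
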